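# A randomized approximate norm descent method for constrained Lipschitz systems, quadratically convergent at regular strongly semismooth solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex-constrained systems of equations defined by a locally Lipschitz mapping of which only values are available. Morini, Porcelli and Toint proved that their approximate norm descent method reaches a solution under Lipschitz continuity of the Jacobian and further conditions, such as definiteness with bounded conditioning. We propose a randomized variant for which, almost surely, every interior limit point with nonsingular generalized Jacobian is a solution. If feasible inexact Newton steps exist uniformly, the expected number of evaluations is linear in the number $n$ of unknowns and logarithmic in the accuracy. The main ingredient is a finite difference matrix computed at a random scale. In exact arithmetic and with suitable ranges of scales, it gives Q-superlinear convergence to regular semismooth solutions and Q-quadratic convergence to regular strongly semismooth ones, eventually with $2n+2$ evaluations per iteration. We also prove that deterministic methods can match neither the complexity bound nor, for $n\ge2$, any order of convergence above one.

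**Keywords:** nonsmooth systems of equations, convex constraints, derivative-free algorithms, convergence theory.

**AMS Subject Classification:** 65H10, 49J52, 90C56.

## 1 Introduction

Many nonlinear systems are defined by a code that returns no derivatives, and often the underlying mapping is not differentiable. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:X\to\mathbb R^m$ is locally Lipschitz on an open set $X\subseteq\mathbb R^n$, and $\Omega\subseteq X$ is closed and convex with nonempty interior. The case of main interest is $m=n$. Allowing $m\ne n$ also covers square systems whose feasible set has empty interior, by restriction to its affine hull.

Morini, Porcelli and Toint [18] introduced the derivative-free Projected Approximate Norm Descent (PAND) method for (1). Their central results [18, Theorems 5.2–5.4] give conditions under which the limit of the iterates is a solution. All of them require a Lipschitz continuous Jacobian, which excludes the semismooth complementarity systems in their test set.

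Our aim is to remove differentiability, definiteness and bounds on the conditioning from this theory, and to obtain the local speed of Newton's method as well. We modify PAND into a randomized method, called RPAND, which evaluates $F$ only in $\Omega$ and uses no Lipschitz or regularity constant. We prove the following.

- Almost surely, a limit point is a solution whenever it is interior and its generalized Jacobian is nonsingular. At the boundary, feasible descent directions for the linearized residuals suffice (Theorem 5.1).
- Under a uniform version of this condition, with condition number $\kappa$ and a suitably scaled initial steplength, the expected cost is $O(n\kappa^4\log(2\kappa))$ evaluations per digit (Theorem 5.2).
- Suppose a limit point is a solution with injective generalized Jacobians. With suitable differencing scales, convergence is Q-superlinear under semismoothness and Q-quadratic under strong semismoothness, also on the boundary. For square systems and interior solutions, directional differentiability at the solution already gives R-superlinear convergence (Theorem 5.3).
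- Deterministic methods may need exponentially many evaluations under the assumptions of Theorem 5.2. For $n\geq 2$, none of them has R-order above one, per evaluation, at all regular strongly semismooth solutions (Theorems 6.1 and 6.2).

The last two items are the principal advance over the literature. To our knowledge, no method using only values of $F$ was known to converge quadratically for general strongly semismooth systems in more than one variable. All results assume exact arithmetic.

Section 2 reviews earlier work and Section 3 describes the algorithm. Its components are analyzed in Section 4, and the convergence theorems are proved in Section 5. Section 6 contains the lower bounds, and Section 7 closes the paper.

### 1.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. We write $P$ for the projection onto $\Omega$, $\mathcal B(x,r)$ for a closed ball, $e_i$ for the coordinate vectors, $B^\dagger$ for the pseudoinverse, and $F_k=F(x_k)$. The Jacobian $J$ of $F$ exists almost everywhere, and $\partial F$ is Clarke's generalized Jacobian. Cubes are closed and parallel to the axes.

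## 2 Preliminaries

An iteration of PAND tries the points $P(x_k\pm\lambda B_k^{-1}F_k)$, where $B_k$ is a multiple of the identity or a quasi-Newton matrix. Following an idea of Li and Fukushima [15], it reduces $\lambda$ until it finds a point with

$$\|F_{k+1}\|\le(1+\eta_k-\alpha\lambda)\|F_k\|, \tag{2}$$

where $\alpha\in(0,1)$ and $\{\eta_k\}$ is summable. Let $J$ be Lipschitz continuous and let $x^*$ be the limit of the iterates. For spectral steps that are eventually unaffected by the projection, it is proved in [18] that $F(x^*)=0$ in two cases. In the first, the symmetric part of $J(x^*)$ is definite with condition number below $1/\alpha$. In the second, $J(x^*)$ is strongly diagonally dominant, with a diagonal of constant sign and a similar bound. A third result covers interior limits when the steps are eventually inexact Newton steps.

The later work on this family that we know of also assumes smoothness for such conclusions. Quasi-Newton versions are analyzed in [16] and other spectral steplengths in [17]. Papini, Porcelli and Sgattoni [19] change the linesearch so as to recover the conclusion $F(x^*)^TJ(x^*)F(x^*)=0$ of [13], with no bound on the conditioning. Birgin and Martínez [2] obtain stationarity of $\|F\|^2$ by adding random directions.

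For nonsmooth $F$ we use the following terminology. A solution $x^*$ is *regular* if every matrix in $\partial F(x^*)$ is injective. The mapping $F$ is *semismooth* at $x^*$ if it is directionally differentiable there and

$$\max_{A\in\partial F(x)}\|F(x)-F(x^*)-A(x-x^*)\|=o(\|x-x^*\|).$$

It is *strongly semismooth* at $x^*$ if the right-hand side can be replaced by $O(\|x-x^*\|^2)$.

At regular solutions, these properties give superlinear and quadratic convergence of Newton's method, provided elements of $\partial F$ are available [12, 21]. Ordinary finite differences are not a substitute, because different columns may come from different sides of a kink. The secant methods known to be superlinear require differentiability at the solution [7], knowledge of the smooth pieces [10], or a known composite structure [20]. The exception is $n=1$, where Potra, Qi and Sun [20] give a quadratically convergent method with two evaluations per iteration.

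Clarke stationarity alone can be reached from function values by direct search [1] or sampled differences [9]. Polynomial bounds for approximate stationarity come from sampling gradients along trial segments [23, 4], and Kornowski and Shamir [11] obtain a derivative-free bound that is linear in $n$. Our linesearch adapts these ideas to (2), to feasible evaluations and to unknown constants.

We will use two facts from [3, §2.6]. The map $\partial F$ is upper semicontinuous with compact convex values. Moreover, $F(x)-F(y)=A(x-y)$ for some $A$ in the convex hull of $\partial F([x,y])$. The following assumption holds throughout.

**Assumption 2.1** *The mapping $F$ is locally Lipschitz on $X$. The closed convex set $\Omega$ contains a known cube $C$ of positive volume. The scalars $\eta_k$ are positive and $\eta=\sum_k\eta_k<\infty$.*

## 3 The new algorithm

We first define the difference matrices. Given a cube $Q\subseteq\Omega$ and an integer $j\ge0$, divide $Q$ into $2^{nj}$ congruent cubes, called *cells of depth $j$*. If $y\in Q$ lies in the cell $\prod_i[a_i,a_i+h]$, let $D_j(y)$ be the matrix with columns

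$$D_j(y)e_i=\frac{F\big(y+(a_i+h-y_i)e_i\big)-F\big(y+(a_i-y_i)e_i\big)}{h}. \tag{3}$$

It costs $2n$ evaluations. For $j=0$ this is Gupal's estimator [6]. We denote by $A_j(y)$ the mean of $J$ over the same cell; this matrix appears only in the analysis.

To obtain feasible cubes, let $S\subseteq\Omega$ be a segment or a single point, and let $v\in S$ and $\delta>0$. Define

$$Q(v;S,\delta)=(1-s)v+sC,\qquad s=\min\{1,\delta/\rho\},\qquad \rho=\max_{\zeta\in C,\ v'\in S}\|\zeta-v'\|. \tag{4}$$

By convexity, $Q(v;S,\delta)\subseteq\Omega\cap\mathcal B(v,\delta)$.

The trial points of the linesearch come from the following procedure. All random draws are independent.

> **Algorithm 3.1: The averaging procedure AVG$(x,\gamma,T)$**
>
> Set $w_1=x$ and $\delta=\sqrt\gamma\,\|F(x)\|/(4T)$.
>
> For $t=1,\dots,T$ do
>
> 1. Draw $v$ uniformly in $[x,w_t]$, then $y$ uniformly in $Q(v;[x,w_t],\delta)$.
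> 2. Set $g_t=D_0(y)^TF(x)$ and $\theta_t=2/(t+1)$.
> 3. Set $w_{t+1}=P\big((1-\theta_t)w_t+\theta_t(x-\gamma g_t)\big)$ and evaluate $F(w_{t+1})$.

In the main algorithm, the number of scales $N_k$ is a positive integer that may depend on $k$ and $\|F_k\|$. Its choice affects only the local rates.

> **Algorithm 3.2: The RPAND algorithm**
>
> Given $x_0\in\Omega$, the cube $C$, $\gamma_0>0$ and $\{\eta_k\}$.
>
> For $k=0,1,2,\dots$ do
>
> 1. If $F_k=0$ stop.
> 2. Set $\delta_k=2^{-N_k}\|F_k\|$ and $Q_k=Q(x_k;\{x_k\},\delta_k)$. Draw $y$ uniformly in $Q_k$ and $j$ uniformly in $\{N_k+1,\dots,2N_k\}$. Set
> $$B_k=D_j(y),\qquad z_k=P\big(y-B_k^\dagger F(y)\big).$$
> 3. If $\|F(z_k)\|\le\frac12\|F_k\|$ and $\|z_k-x_k\|\le\|F_k\|^{1/2}$, set $x_{k+1}=z_k$, $\lambda_k=\frac12$ and end the iteration.
> 4. For the levels $\ell=1,2,\dots$ do
>    - 4.1 Set $\lambda=2^{-\ell}$ and run AVG$(x_k,2^{-i}\gamma_0,2^\ell)$ for $i=0,\dots,\ell$.
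>    - 4.2 If one of the points $w_t$ so obtained satisfies
>    $$\|F(w_t)\|\le(1+\eta_k-\lambda)\|F_k\|, \tag{5}$$
>    take such a point as $x_{k+1}$, set $\lambda_k=\lambda$ and end the iteration.

Step 4 is finite, since $w_1=x_k$ satisfies (5) once $\lambda\le\eta_k$. An iteration ending at Step 3 costs $2n+2$ evaluations. If $m=n$, the spectral trial points $P(x_k\pm\lambda\beta_kF_k)$ of PAND, with bounded $\beta_k$, may be added to the candidates in Step 4.2 without affecting the proofs.

Every iteration satisfies (2) with $\alpha=1$ and $\lambda=\lambda_k$. Hence

$$\|F_{k'}\|\le\exp\Big(\eta-\sum_{i=k}^{k'-1}\lambda_i\Big)\|F_k\|\qquad\text{for }k'\ge k. \tag{6}$$

Asymptotic statements below refer to runs that do not stop at Step 1.

## 4 Convergence analysis

This section establishes two properties.

- The matrix $B_k$ is close, in mean square, to a local average of true Jacobians. The error bound is uniform over all mappings with a given Lipschitz constant.
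- The linesearch ends early with high probability if the nearby Jacobians share a feasible descent direction.

### 4.1 Analysis of the difference matrices

Part (ii) of the next lemma is an elementary form of the principle that a Lipschitz mapping is nearly affine at most locations and scales; see Dorronsoro [5].

**Lemma 4.1** *Let $F$ be $L$-Lipschitz on a cube $Q$, and let $y$ be uniform in $Q$.*

*(i) The matrix $\mathbb E\,D_0(y)$ is the mean of $J$ over $Q$. Moreover, $\|D_0(y)\|\le\sqrt nL$, and $\mathbb E\|D_0(y)^Tu\|^2\le L^2\|u\|^2$ for all $u\in\mathbb R^m$.*

*(ii) If $j$ is uniform in $\{N+1,\dots,2N\}$ and independent of $y$, then*

$$\mathbb E\|D_j(y)-A_j(y)\|_F^2\le nL^2\,\frac{3+\log(nN)}{N}. \tag{7}$$

**Proof.** Fix $i$ and $j$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the cells of depth $j$. Let $\mathcal H$ be generated by $\mathcal F_j$ and all coordinates of $y$ except $y_i$. By Fubini's theorem and absolute continuity on lines,

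$$D_je_i=\mathbb E[Je_i\mid\mathcal H],\qquad A_je_i=\mathbb E[Je_i\mid\mathcal F_j].$$

(i) The first identity gives the mean of $D_0$. By Jensen's inequality, it also gives $\mathbb E(u^TD_0e_i)^2\le\mathbb E(u^TJe_i)^2$, which we sum over $i$. Each column has norm at most $L$.

(ii) Let $q\ge1$ be an integer. Let $\mathcal G$ be generated by $\mathcal F_j$ and the intervals of depth $j+q$ containing the coordinates of $y$ other than $y_i$. Then $\mathcal F_j\subseteq\mathcal G\subseteq\mathcal H\cap\mathcal F_{j+q}$. Put

$$b=\mathbb E[Je_i\mid\mathcal G]=\mathbb E[D_je_i\mid\mathcal G].$$

As $y$ ranges over an atom of $\mathcal G$, each evaluation point in (3) moves by at most $\sqrt n\,2^{-q}h$. Therefore $\|D_je_i-b\|\le2\sqrt nL2^{-q}$.

Write $E_j=\mathbb E\|A_je_i\|^2\in[0,L^2]$. Orthogonality of conditional expectations gives

$$\mathbb E\|(D_j-A_j)e_i\|^2=\mathbb E\|D_je_i-b\|^2+\mathbb E\|b\|^2-E_j\le4nL^24^{-q}+E_{j+q}-E_j.$$

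The sum of $E_{j+q}-E_j$ over $N$ consecutive values of $j$ telescopes to at most $qL^2$. Averaging over $j$ and summing over $i$, we bound the left-hand side of (7) by $nL^2(4n4^{-q}+q/N)$. The choice $q=\lceil\log_4(4nN)\rceil$ completes the proof. □

### 4.2 Analysis of the linesearch

The following proof combines sampling along segments [23, 4] with the weighted recursion for stochastic gradients of [14].

**Lemma 4.2** *Let $x\in\Omega$ and $\phi=\|F(x)\|>0$. Suppose that $F$ is $L$-Lipschitz on $Y=\Omega\cap\mathcal B\big(x,(\gamma L\sqrt n+\sqrt\gamma)\phi\big)$.*

*(i) All points $w_t$ and all cubes used by* AVG$(x,\gamma,T)$ *lie in $Y$.*

*(ii) Suppose also that $\gamma L^2\le1$, and that there are $\nu>0$ and $d\in\Omega-x$ with*

$$F(x)^TJ(y)d+\frac{\|d\|^2}{2\gamma}\le-\nu\phi^2\qquad\text{for almost all }y\in Y. \tag{8}$$

*If $\nu T\ge100$, then with probability at least $15/16$ some $w_t$ satisfies $\|F(w_t)\|\le(1-1/T)\phi$.*

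**Proof.** (i) Put $d_t=w_t-x$, so that $d_1=0$. If $\|d_t\|\le\gamma L\sqrt n\,\phi$, then the $t$-th cube lies in $Y$, and $\|g_t\|\le\sqrt nL\phi$. Since $P$ is nonexpansive,

$$\|d_{t+1}\|\le(1-\theta_t)\|d_t\|+\theta_t\gamma\|g_t\|\le\gamma L\sqrt n\,\phi.$$

The claim follows by induction.

(ii) Inequality (8) implies $\nu\phi^2+\|d\|^2/(2\gamma)\le L\phi\|d\|$. Hence $\|d\|\le2\gamma L\phi$ and $\nu\le\frac12$. Let $\mathbb E_t$ denote expectation given the draws preceding step $t$, and define

$$h_t(p)=g_t^Tp+\frac{\|p\|^2}{2\gamma}.$$

Lemma 4.1(i) and (8) give

$$\mathbb E_th_t(d)\le-\nu\phi^2,\qquad \mathbb E_t\|\gamma g_t+d\|^2\le9\gamma^2L^2\phi^2\le9\gamma\phi^2. \tag{9}$$

Let $s$ and $\rho$ be as in (4) with $S=[x,w_t]$, and let $\zeta$ be uniform in $C$. Integration along the segment yields

$$(1-s)\,\mathbb E_t[D_0(y)]\,d_t=\mathbb E_\zeta\big[F((1-s)w_t+s\zeta)-F((1-s)x+s\zeta)\big].$$

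Since $s\rho\le\delta$ and $\|d_t\|\le2\rho$, we deduce that

$$\big\|\mathbb E_t[D_0(y)]d_t-(F(w_t)-F(x))\big\|\le4L\delta\le\phi/T.$$

On the other hand, $\gamma L^2\le 1$ implies

$$\tfrac12\|F(w_t)\|^2-\tfrac12\phi^2\le F(x)^T(F(w_t)-F(x))+\frac{\|d_t\|^2}{2\gamma}.$$

Let $\mathcal E_t$ be the event that $w_1,\dots,w_t$ all have residual norm above $(1-1/T)\phi$. It is determined before step $t$. On $\mathcal E_t$, the last two inequalities give $\mathbb E_th_t(d_t)\ge-2\phi^2/T$, and so

$$\mathbb E_t[h_t(d_t)-h_t(d)]\ge\nu\phi^2/2. \tag{10}$$

Now put $a_t=\|d_t-d\|^2$. Since $x+d\in\Omega$,

$$\begin{aligned}
a_{t+1}&\le\|(1-\theta_t)(d_t-d)-\theta_t(\gamma g_t+d)\|^2\\
&=(1-\theta_t)a_t-2\theta_t(1-\theta_t)\gamma\,[h_t(d_t)-h_t(d)]+\theta_t^2\|\gamma g_t+d\|^2.
\end{aligned}$$

Multiply by $t(t+1)\mathbf 1_{\mathcal E_t}$ and take expectations. Using (9), (10), $\mathcal E_{t+1}\subseteq\mathcal E_t$ and $t(t-1)/(t+1)\ge t-2$, we obtain

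$$t(t+1)\,\mathbb E[a_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le t(t-1)\,\mathbb E[a_t\mathbf 1_{\mathcal E_t}]+2\nu\gamma\phi^2(t_0-t)\,\mathbb P(\mathcal E_t),$$

where $t_0=2+18/\nu\le19/\nu$. Summation gives $\sum_{t=1}^T(t_0-t)\mathbb P(\mathcal E_t)\ge0$. The positive terms add up to at most $t_0^2/2$, and the negative ones to at most $-\mathbb P(\mathcal E_T)(T-t_0)^2/2$. Thus

$$\mathbb P(\mathcal E_T)\le\Big(\frac{t_0}{T-t_0}\Big)^2\le\Big(\frac{19}{81}\Big)^2<\frac1{16}.\qquad□$$

Theorem 5.4 of [18] assumes that the computed steps are inexact Newton steps. We only need such steps to exist.

**Definition 4.3** *Let $0<\mu\le L$, and let $x\in\Omega$ with $F(x)\ne0$. Put $Y_x=\Omega\cap\mathcal B\big(x,(\sqrt n+1)\|F(x)\|/L\big)$, and let $\mathcal A_x$ be the closed convex hull of the Jacobians at interior points of $Y_x$. We call $x$ an $(L,\mu)$-point if $F$ is $L$-Lipschitz on $Y_x$ and, for each $A\in\mathcal A_x$, there is $z\in\Omega$ with*

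$$\|z-x\|\le\|F(x)\|/\mu,\qquad \|F(x)+A(z-x)\|\le\tfrac12\|F(x)\|. \tag{11}$$

For example, let $m=n$ and $\Omega=\mathbb R^n$, and suppose that all convex combinations of Jacobians have singular values in $[\mu,L]$. Then (11) holds with $z=x-A^{-1}F(x)$.

Define

$$\chi=\max\Big\{\frac{L^2}{\mu^2},\ \frac1{\gamma_0\mu^2},\ \gamma_0L^2\Big\}. \tag{12}$$

If $\gamma_0\in[L^{-2},\mu^{-2}]$, then $\chi=\kappa^2$ with $\kappa=L/\mu$.

**Lemma 4.4** *Suppose that $x_k$ is an $(L,\mu)$-point, and let $c_k$ be the number of evaluations at iteration $k$. Conditionally on the previous iterations,*

$$\mathbb P\Big(\lambda_k\ge\frac1{3200\chi}\Big)\ge\frac{15}{16},\qquad (\mathbb E\,c_k^2)^{1/2}\le c\,n\chi\log(2\chi),$$

*where $c$ is an absolute constant.*

**Proof.** Condition (11) implies $F_k^TA(z-x_k)\le-\frac12\|F_k\|^2$. The sets $\mathcal A_{x_k}$ and $\Omega\cap\mathcal B(x_k,\|F_k\|/\mu)$ are compact and convex. By the minimax theorem, a single $z$ in the second set satisfies this inequality for all $A$ in the first.

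Let $i\ge0$ be the smallest integer with $\gamma=2^{-i}\gamma_0\le L^{-2}$. Then $2^i\le2\chi$ and $\gamma\mu^2\ge1/(2\chi)$, and the set $Y$ of Lemma 4.2 is contained in $Y_{x_k}$. The feasible step $d=\frac12\gamma\mu^2(z-x_k)$ satisfies (8) with $\nu=\gamma\mu^2/8\ge1/(16\chi)$.

Put $\ell_*=\lceil\log_2(1600\chi)\rceil\geq i$. By Lemma 4.2, each level $\ell\ge\ell_*$ that is entered ends the iteration with probability at least $15/16$. Level $\ell_*+r$ is therefore entered with probability at most $16^{-r}$, which proves the first claim.

An iteration ending at or before level $\ell$ costs $O(n\ell2^\ell)$ evaluations. The second claim follows from $\sum_{r\ge0}16^{-r}(\ell_*+r)^24^{\ell_*+r}=O(\ell_*^24^{\ell_*})$. □

## 5 Ensuring fast convergence to a solution

Our first theorem is the counterpart of [18, Theorems 5.2–5.4] for Lipschitz mappings.

**Theorem 5.1** *Let Assumption 2.1 hold and $\{x_k\}$ be generated by* RPAND. *With probability one, for every limit point $x^*$ there is $A\in\partial F(x^*)$ such that*

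$$F(x^*)^TA(z-x^*)\ge0\qquad\text{for all }z\in\Omega. \tag{13}$$

*In particular, if $m=n$, $x^*\in\operatorname{int}(\Omega)$ and all matrices in $\partial F(x^*)$ are nonsingular, then $F(x^*)=0$ and $\|F_k\|\to0$.*

**Proof.** Let $\hat x\in\Omega$ be a point at which (13) holds for no $A\in\partial F(\hat x)$. Then $F(\hat x)\ne0$. The minimax theorem on $\partial F(\hat x)\times(\Omega\cap\mathcal B(\hat x,1))$ provides $z\in\Omega$ and $b>0$ with

$$F(\hat x)^TA(z-\hat x)\le-2b\qquad\text{for all }A\in\partial F(\hat x).$$

By upper semicontinuity, there is a ball $U=\mathcal B(\hat x,2r)\subseteq X$ on which $F$ is Lipschitz, with constant $L$ say, and such that

$$\|F(x)\|\ge\tfrac12\|F(\hat x)\|,\qquad F(x)^TJ(y)(z-x)\le-b$$

for all $x\in U$ and almost all $y\in U$.

Let $V=\{x\in\Omega:\|x-\hat x\|<r\}$. Fix $\gamma=2^{-i}\gamma_0\le L^{-2}$ so small that the set $Y$ of Lemma 4.2 lies in $U$ for all $x\in V$. Then fix $\tau\in(0,1]$ with $\tau\|z-x\|^2\le\gamma b$ on $V$. For $d=\tau(z-x)$, the left-hand side of (8) is at most $-\tau b/2$. Thus (8) holds with one $\nu>0$ for all $x\in V$.

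Choose $\hat\ell\ge\max\{i,1\}$ with $\nu2^{\hat\ell}\ge100$. Whenever $x_k\in V$, Lemma 4.2 gives $\lambda_k\ge2^{-\hat\ell}$ with conditional probability at least $15/16$. By the conditional Borel–Cantelli lemma, infinitely many visits to $V$ almost surely imply $\sum_k\lambda_k=\infty$. Then $\|F_k\|\to0$ by (6), which contradicts the lower bound for $\|F\|$ on $V$. Hence $V$ is almost surely visited only finitely often.

Countably many such relatively open sets $V$ cover all the points $\hat x$, and the first claim follows. At an interior point, (13) reads $A^TF(x^*)=0$. Together with (6), this gives the second claim. □

At interior points, the nonsingularity condition is implied by both the definiteness and the diagonal dominance hypotheses of [18]. At the boundary, [18] assumes that the projection is eventually inactive, whereas (13) is the first-order condition for minimizing $\|F\|^2$ on $\Omega$. Unlike those of PAND, our iterates are not confined to a ball fixed in advance. Limit points exist if $\{x\in\Omega:\|F(x)\|\le e^\eta\|F_0\|\}$ is bounded.

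**Theorem 5.2** *Let Assumption 2.1 hold and let $0<\varepsilon<\|F_0\|$. Suppose that every $x\in\Omega$ with $\varepsilon<\|F(x)\|\le e^\eta\|F_0\|$ is an $(L,\mu)$-point. Then the expected number of evaluations that* RPAND *needs to reach $\|F_k\|\le\varepsilon$ is at most*

$$c\,n\chi^2\log(2\chi)\Big(1+\eta+\log\frac{\|F_0\|}\varepsilon\Big),$$

*where $\chi$ is given by (12) and $c$ is an absolute constant.*

**Proof.** Let $k_\varepsilon\le\infty$ be the first index with $\|F_k\|\le\varepsilon$. By (6) and $\lambda_k\le\frac12$,

$$\sum_{k<k_\varepsilon}\lambda_k\le\Lambda:=1+\eta+\log(\|F_0\|/\varepsilon).$$

The event $\{k<k_\varepsilon\}$ is determined before iteration $k$, and on it $x_k$ is an $(L,\mu)$-point. Taking expectations and using Lemma 4.4, we get $\mathbb E\,k_\varepsilon\le\frac{16}{15}\,3200\chi\Lambda$. By the same lemma, each of these iterations has conditional expected cost $O(n\chi\log(2\chi))$. □

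We now turn to the local rates. In items (i)–(iii) below, the solution may lie on the boundary of $\Omega$.

**Theorem 5.3** *Let Assumption 2.1 hold and $\{x_k\}$ be generated by* RPAND. *With probability one, if a regular solution $x^*$ is a limit point of $\{x_k\}$, then $x_k\to x^*$ and the following statements hold.*

*(i) If $F$ is semismooth at $x^*$ and $N_k\ge(k+1)^2$, the convergence is Q-superlinear.*

*(ii) If $F$ is strongly semismooth at $x^*$ and $N_k\ge(k+1)^2\|F_k\|^{-3}$, the convergence is Q-quadratic.*

*(iii) Suppose that $F(x)\in\{G_1(x),\dots,G_M(x)\}$ near $x^*$, where the $G_a$ have Lipschitz continuous Jacobians. If $N_k\ge\log_2\big((k+1)^2/\|F_k\|\big)$, the convergence is Q-quadratic.*

*In these three cases, all but finitely many iterations cost $2n+2$ evaluations.*

*(iv) Suppose that $m=n$, $x^*\in\operatorname{int}(\Omega)$ and $F$ is directionally differentiable at $x^*$. Let $N_k=\min\{k+1,2^{p_k}\}$, where $p_k$ is the largest of the numbers $1,2,4,\dots$ that divides $k+1$. Then $\|x_k-x^*\|^{1/k}\to0$, and the first $k$ iterations cost $O(k)$ evaluations.*

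**Proof.** Let $x^*$ be a regular solution. There are a ball $U=\mathcal B(x^*,2r)\subseteq X$ and constants $0<\mu\le L$ such that all matrices in the closed convex hull of $\partial F(U)$ have singular values in $[\mu,L]$. Thus $F$ is $L$-Lipschitz on $U$, and

$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|,\qquad x\in U. \tag{14}$$

Regular solutions are therefore isolated, and there are at most countably many. It suffices to treat a fixed one, on the event that it is a limit point.

By (6), $\|F_k\|\to0$. Let $k$ be large and $x_k\in\mathcal B(x^*,r)$. Then $\|x_k-x^*\|\le r/2$ by (14). Also $\|x_{k+1}-x_k\|\le r/2$, by Step 3 or by Lemma 4.2(i). The iterates thus remain in $\mathcal B(x^*,r)$, and (14) gives $x_k\to x^*$.

We next estimate the error of $z_k$. Write $\epsilon_k=\|x_k-x^*\|$ and $r_k=(1+L)\epsilon_k$. Fix a neighbourhood $V$ of $x^*$ so small that, for $x_k\in V$,

- $\|F_k\|\le1$ and $Q_k\subseteq\mathcal B(x^*,r_k)\subseteq U$;
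- the side of $Q_k$ lies between two fixed positive multiples of $\delta_k$, as (4) allows.

For $y$ and $j$ drawn in Step 2, put

$$\bar A_k=A_j(y),\qquad \Delta_k=\|F(y)-\bar A_k(y-x^*)\|.$$

Suppose that $x_k\in V$ and $\|B_k-\bar A_k\|\le\mu/2$. Then $B_k$ is injective, $\|B_k^\dagger\|\le2/\mu$, and

$$y-B_k^\dagger F(y)-x^*=B_k^\dagger\big(B_k(y-x^*)-F(y)\big).$$

Since $P$ is nonexpansive and fixes $x^*$,

$$\|z_k-x^*\|\le\frac2\mu\big(\|B_k-\bar A_k\|\,r_k+\Delta_k\big). \tag{15}$$

Let $\omega(t)$ be the essential supremum of $\|F(y')-J(y')(y'-x^*)\|$ over $y'\in\mathcal B(x^*,t)$. Average the identity

$$F(y)-J(y')(y-x^*)=[F(y)-F(y')]+[F(y')-J(y')(y'-x^*)]+J(y')(y'-y)$$

over $y'$ in the cell of $y$. As $\|y-y'\|\le2\delta_k$, this gives

$$\Delta_k\le4L\delta_k+\omega(r_k). \tag{16}$$

By (7), the quantities $\mathbb E\big[\mathbf 1_{\{x_k\in V\}}N_k^{3/4}\|B_k-\bar A_k\|^2\big]$ are bounded in $k$. Their sum with weights $(k+1)^{-3/2}$ is finite. Hence, almost surely,

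$$\|B_k-\bar A_k\|^2=o\big((k+1)^{3/2}N_k^{-3/4}\big). \tag{17}$$

Finally, if $\|z_k-x^*\|=o(\epsilon_k)$, then (14) shows that both tests in Step 3 hold for all large $k$. For (i)–(iii) it is therefore enough to bound $\|z_k-x^*\|$.

(i) We have $\|B_k-\bar A_k\|\to0$ by (17), while $\delta_k=o(\epsilon_k)$ and $\omega(r_k)=o(\epsilon_k)$. Inequalities (15) and (16) give $\|z_k-x^*\|=o(\epsilon_k)$.

(ii) Now (17) gives $\|B_k-\bar A_k\|=o(\|F_k\|^{9/8})$. Both $\delta_k$ and $\omega(r_k)$ are $O(\epsilon_k^2)$, and so $\|z_k-x^*\|=O(\epsilon_k^2)$.

(iii) After shrinking $V$, we may discard the pieces with $G_a(x^*)\ne0$. Since $J=G_a'$ almost everywhere on $\{F=G_a\}$, we have $\omega(t)=O(t^2)$. Also $\delta_k\le\|F_k\|^2$. It remains to prove that $\|B_k-\bar A_k\|=O(\|F_k\|)$.

Call a pair $(a,b)$ *separated* if $\|G_a'(x_k)-G_b'(x_k)\|>\|F_k\|$. For such a pair, there is a unit vector $u$ such that the gradient of $u^T(G_a-G_b)$ at $x_k$ has norm above $\|F_k\|$. By Taylor's formula, $Q_k\cap\{G_a=G_b\}$ then lies in a slab of width

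$$O(\delta_k^2/\|F_k\|)=O(2^{-N_k}\delta_k).$$

The cell of $y$ also has diameter $O(2^{-N_k}\delta_k)$, while the side of $Q_k$ is comparable to $\delta_k$. For $x_k\in V$, the conditional probability that the cell meets the slab of some separated pair is therefore $O(2^{-N_k})=O((k+1)^{-2})$. Almost surely, this happens only finitely often.

Suppose that it does not happen. The closed sets $\{F=G_a\}$ cover the cell, which is connected. Any two of them that meet the cell are thus linked by a chain of such sets, with consecutive members intersecting in the cell. Consecutive indices are not separated. It follows that, almost everywhere in the cell, $J$ is within $M\|F_k\|+O(\delta_k)$ of a single matrix $A$. The mapping $x\mapsto F(x)-Ax$ is then $O(\|F_k\|)$-Lipschitz on the cell. Both $B_k$ and $\bar A_k$ are therefore within $O(\|F_k\|)$ of $A$, as required.

(iv) Every $x\ne x^*$ close to $x^*$ is an $(L,\mu)$-point, with $z=x-A^{-1}F(x)$ in (11). By Lemma 4.4, the costs of iterations started at such points have uniformly bounded conditional second moments. The strong law for martingale differences gives the $O(k)$ bound on the total cost.

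Let $H(x)=F'(x^*;x-x^*)$. This mapping is $L$-Lipschitz, and $F(x)-H(x)=o(\|x-x^*\|)$ because $F$ is locally Lipschitz [22]. By positive homogeneity, $H'(x)(x-x^*)=H(x)$ wherever $H'(x)$ exists. Let $A_k^H$ be the mean of $H'$ over the cell of $y$. The argument leading to (16) gives

$$\|H(y)-A_k^H(y-x^*)\|\le4L\delta_k.$$

Fix $N$ and consider iterations with $N_k=N$. The side of the cell is then at least a positive multiple of $\epsilon_k$, depending on $N$. Each column of $\bar A_k-A_k^H$ is a mean of difference quotients of $F-H$ across the cell. Hence $\bar A_k-A_k^H\to0$ as $x_k\to x^*$, uniformly in $y$ and $j$, and

$$\Delta_k\le4L2^{-N}\|F_k\|+o(\epsilon_k).$$

By (7) and Markov's inequality, $\|B_k-\bar A_k\|^2\le2nL^2(3+\log(nN))/N$ with conditional probability at least $\frac12$. Combining these bounds with (14) and (15), we find, for every sufficiently large $N$, a neighbourhood $V_N$ of $x^*$ with the following property. If $x_k\in V_N$ and $N_k=N$, then with conditional probability at least $\frac12$ the point $z_k$ is accepted and

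$$\|F_{k+1}\|\le N^{-1/3}\|F_k\|. \tag{18}$$

Let $p$ be a large power of two. The indices with $p_k=p$ have density $1/(2p)$, and all but finitely many have $N_k=2^p$. By the strong law, those among them satisfying (18) almost surely have lower density at least $1/(4p)$. Each of them lowers $\log\|F_k\|$ by at least $(p\log2)/3$.

Different values of $p$ give disjoint sets of indices, and the total increase of $\log\|F_k\|$ over all iterations is at most $\eta$. Using $R$ different values of $p$, we obtain

$$\limsup_{k\to\infty}\frac{\log\|F_k\|}{k}\le-\frac{R\log2}{12}.$$

Since $R$ is arbitrary, (14) completes the proof. □

Item (ii) uses differencing steps that are exponentially small in $\|F_k\|^{-3}$, so it concerns exact arithmetic only. Item (iii) allows steps no smaller than a multiple of $\|F_k\|^4/(k+1)^6$. It covers regular solutions of the systems $\min[x,G(x)]=0$ tested in [18] when $G'$ is locally Lipschitz, with no access to $G$ or to the active indices. Under the hypotheses of (iv), Newton's method with exact derivatives can fail to converge, as Kummer's example shows [12].

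## 6 Lower bounds for deterministic methods

In this section, a deterministic method is any rule generating evaluation points $x_1,x_2,\dots$, each as a function of the values of $F$ at the preceding ones. Memory and arithmetic are unrestricted.

The first result adapts the resisting oracle idea used for nonsmooth minimization in [8] to well-conditioned systems.

**Theorem 6.1** *Let $\Omega=\mathbb R^n$, $m=n+1$ and $K\le e^{n/256}$. For every deterministic method there is a mapping $F$ with a unique zero, for which every other point is a $(6/5,4/5)$-point, and such that*

$$\|F(x_i)\|\ge\|F(x_1)\|=1,\qquad i=1,\dots,K.$$

**Proof.** After a translation, $x_1=0$. Answer the first $K$ evaluations with the values $(1,x_i)$.

If $u$ has independent, equally likely entries $\pm n^{-1/2}$, Hoeffding's inequality gives $\mathbb P(|u^Tv|>\|v\|/8)\le2e^{-n/128}$ for every $v$. Since $K(K-1)e^{-n/128}<1$, some unit vector $u$ satisfies

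$$|u^T(x_i-x_j)|\le\|x_i-x_j\|/8\qquad\text{for all }i,j\le K.$$

In particular, $u$ is none of the $x_i$, and

$$\|x_i-u\|\ge\|x_i-(u^Tx_i)u\|\ge\sqrt{63}\,|u^Tx_i|.$$

The values $\psi(x_i)=u^Tx_i$ and $\psi(u)=0$ therefore extend to a $63^{-1/2}$-Lipschitz function $\psi$ on $\mathbb R^n$. Define

$$F(x)=(1,0)+Wx+\psi(x)\,(1,u),\qquad Wx=\big(-u^Tx,\ x-(u^Tx)u\big).$$

Then $F(x_i)=(1,x_i)$ and $F(u)=0$. The linear map $W$ is an isometry, and $F-W$ has Lipschitz constant at most $\sqrt{2/63}<1/5$.

Consequently, $F$ is $\frac65$-Lipschitz and $\|F(x)\|\ge\frac45\|x-u\|$. Every $A\in\mathcal A_x$ satisfies $\|A-W\|\le\frac15$, so that

$$\|F(x)+A(u-x)\|\le\tfrac25\|x-u\|\le\tfrac12\|F(x)\|.$$

Thus (11) holds with $z=u$. □

On these problems, RPAND with $\gamma_0=1$ needs $O(n)$ expected evaluations per digit. The example is also a square constrained system of the kind considered in [18]: take $(x,s)\mapsto F(x)+s(0,u)$ on the feasible set $\{s=0\}$, with evaluations restricted to that set. All its Jacobians are within $1/5$ of one orthogonal matrix.

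The second result shows that the quadratic method of [20] has no deterministic counterpart in two or more variables.

**Theorem 6.2** *Let $m=n\ge2$ and $\Omega=\mathbb R^n$. For every deterministic method there is a mapping $F(x)=H(x-x^*)$ such that*

$$\|x_k-x^*\|\ge\frac{1}{32^k(k!)^3}\qquad\text{for all }k\ge1. \tag{19}$$

*Here $H$ is positively homogeneous and continuously differentiable away from the origin, and $H-I$ is $\frac13$-Lipschitz. In particular, $x^*$ is a regular solution and $F$ is strongly semismooth at $x^*$.*

**Proof.** We construct the inverse of $F$ while answering the evaluations. Let $\Gamma_k$ consist of the points $x_1,\dots,x_k$ and all lines through two distinct ones among them. Put

$$\tau_k=\frac1{8k^2},\qquad \rho_1=1,\qquad \rho_{k+1}=\frac{\rho_k}{32k^3}.$$

We define answers $f_k$, centres $u_k$ and positively homogeneous mappings $M_k$, of class $C^1$ away from the origin, such that

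$$\operatorname{dist}(u_k,\Gamma_k)\ge\rho_k,\qquad u_k+M_k(f_i)=x_i\quad(i\le k),\qquad \operatorname{Lip}(M_k-I)\le\prod_{i<k}(1+\tau_i)-1. \tag{20}$$

The last bound is below $e^{\pi^2/48}-1<\frac14$, so each $M_k$ is a bijection. To start, take $u_1$ at distance one from $x_1$, $M_1=I$ and $f_1=x_1-u_1$.

Assume (20). The answers $f_1,\dots,f_k$ determine $x_{k+1}$, and $\Gamma_{k+1}$ is the union of $\Gamma_k$ and at most $k$ lines. Take a two-dimensional disc with centre $u_k$ and radius $r=\tau_k\rho_k/2$, and project the new lines orthogonally onto its plane. The points of the disc within distance $r/(2k)=\rho_{k+1}$ of these projections have total area at most $2r^2<\pi r^2$. Choose $u_{k+1}$ in the rest of the disc. Since $\rho_k-r\ge\rho_{k+1}$, we have $\operatorname{dist}(u_{k+1},\Gamma_{k+1})\ge\rho_{k+1}$.

We must now move the centre without altering the earlier answers. Put $a_i=x_i-u_k$ and

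$$\psi(d)=\inf_{i\le k,\ s\ge0}\big(s+\|d-sa_i\|/\rho_k\big).$$

This function is positively homogeneous and $\rho_k^{-1}$-Lipschitz. For $i,j\le k$ and $s\ne1$, the point $u_k+(a_j-sa_i)/(1-s)$ belongs to $\Gamma_k$. Hence $\|a_j-sa_i\|\ge|1-s|\rho_k$, and it follows that $\psi(a_j)=1$ for all $j\le k$.

Averaging $\psi$ over rotations close to the identity, with a smooth density, makes it smooth away from the origin. This preserves homogeneity and the Lipschitz bound, and changes the values $\psi(a_j)$ arbitrarily little. Distinct points $a_j$ lie on distinct rays, because $u_k\notin\Gamma_k$. Small smooth homogeneous corrections supported near these rays therefore restore the values. We obtain a positively homogeneous function $\tilde\psi$, smooth away from the origin, with $\tilde\psi(a_j)=1$ and $\operatorname{Lip}(\tilde\psi)\le2/\rho_k$. Set

$$M_{k+1}=M_k-(u_{k+1}-u_k)\,(\tilde\psi\circ M_k).$$

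Then $u_{k+1}+M_{k+1}(f_i)=x_i$ for $i\le k$, and $\operatorname{Lip}(M_{k+1}-M_k)\le\tau_k\operatorname{Lip}(M_k)$. The answer $f_{k+1}=M_{k+1}^{-1}(x_{k+1}-u_{k+1})$ completes the induction.

The centres converge to a point $x^*$ with $\|x^*-u_k\|\le\rho_k/8$. The mappings $M_k$ converge to a positively homogeneous mapping $M$, and their Jacobians converge uniformly away from the origin. Thus $M$ is $C^1$ there, and $\operatorname{Lip}(M-I)\le\frac14$. Its inverse $H$ has the stated properties.

Passing to the limit in (20) gives $H(x_i-x^*)=f_i$ for all $i$. The method applied to $F$ therefore generates the points $x_k$, and $\|x_k-x^*\|\ge\frac78\rho_k$ yields (19). Finally, $F$ is directionally differentiable at $x^*$ and $J(x)(x-x^*)=F(x)$ for $x\ne x^*$, which gives strong semismoothness. □

On this problem, Newton's method with the exact Jacobian terminates in one step, and RPAND with the scales of Theorem 5.3(ii) converges at least quadratically with probability one. By (19), the given deterministic method cannot have R-order above one if it uses a bounded number of evaluations per iteration.

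## 7 Conclusion

We have extended the convergence theory of approximate norm descent to locally Lipschitz systems by randomizing the method. At interior limit points, nonsingularity of the generalized Jacobian replaces the smoothness, definiteness and conditioning hypotheses of [18]. Differences taken at a random scale recover the rates of the semismooth Newton method from function values alone. Randomization is necessary both for the complexity bound and for the quadratic rate.

We do not know whether the fourth power of the condition number in Theorem 5.2 can be lowered, or whether the very small differencing steps in Theorem 5.3(ii) can be avoided. The method has not been tested numerically.
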